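\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\newcommand{\DDD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\Ltwo}{\mathrm{L}_2}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\weak}{\rightharpoonup}

\title{On truncated differentiation matrices\\ and their boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods based on W-functions represent the derivative by an infinite skew-symmetric matrix, and higher derivatives by its products. We determine which boundary-value problem is being solved if the factors are truncated before they are multiplied. The square of the $N\times N$ truncation fails to converge to the Dirichlet Laplacian for every real orthonormal basis in $(-1,1)$ that vanishes at the endpoints and approximates $\HH_0^1$. For Jacobi weights with positive parameters, times any positive Lipschitz function, we identify the limit of every square product in which consecutive dimensions differ by at most one. The resolvents converge in norm, for $N$ of fixed parity and away from the eigenvalues of the limit, and the boundary conditions are dictated by the dimensions. In particular, inner dimensions $N+1$, $N$ and $N-1$ in the second derivative yield Dirichlet, (anti)periodic and Neumann conditions respectively. In two or more variables, with classical weights and truncation by total degree, the outcome depends on geometry. In a ball the sum of squares identifies antipodal boundary points up to a sign, while in a simplex (with exponents greater than one) it converges, in the strong resolvent sense, to the Dirichlet Laplacian.
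\end{abstract}

\tableofcontents

\section{Introduction}

A spectral method may be stable, may use only functions that obey the right boundary conditions, and may still converge to the solution of a different problem. This paper explains when this happens to methods assembled from skew-symmetric differentiation matrices, identifies the limit and shows how to control it.

\subsection{Spectral methods and W-functions}

Let $w$ be a weight function that vanishes at the ends of its interval and let $\{p_n\}_{n\in\mathbb{Z}_+}$ be its orthonormal polynomials. The {\em W-functions\/} $\varphi_n=\sqrt{w}\,p_n$ of Iserles (2023) are orthonormal in $\Ltwo$, and their {\em differentiation matrix\/} $\DDD$, with the entries $\int\varphi_m'\varphi_n\D x$, is skew-symmetric. For the Jacobi weight $\DDD$ is moreover semi-separable of rank~2, and semi-separability ranks at worst add up under multiplication (Iserles 2025). Products of differentiation matrices therefore promise both stability and fast algebra for the diffusion, Schr\"odinger and Korteweg--de Vries equations. There are related constructions in balls and triangles (Gao \& Iserles 2023, 2025).

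Our main univariate example is a {\em weight of Jacobi type,}
\begin{equation}\label{eq:weight}
  w(x)=(1-x)^\alpha(1+x)^\beta\ee^{\psi(x)},\qquad \alpha,\beta>0,\quad \psi\ \text{real and Lipschitz in }[-1,1].
\end{equation}

\subsection{Truncation}

Write $\DDD_{M\times N}$ for the section of the differentiation matrix that takes $N$ expansion coefficients of a function to $M$ coefficients of its derivative, and set $\DDD_N=\DDD_{N\times N}$. We can multiply infinite matrices and then truncate, which is the Galerkin method, or truncate and then multiply. The second course replaces $\sum a_\ell\,\mathrm{d}^\ell/\mathrm{d}x^\ell$ by $\sum a_\ell\DDD_N^\ell$, and it is the one used in the stability argument of Iserles (2023, Section~1). In between lie the products
\begin{equation}\label{eq:product}
  \DDD_{N\times M}\DDD_{M\times N}.
\end{equation}
Iserles (2025, Section~3) recommends either exact summation or $M\gg N$, on the grounds that the inner sum may converge slowly.

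Every matrix \eqref{eq:product} is symmetric and negative semidefinite, so stability cannot tell them apart. Yet their limits differ. For every weight \eqref{eq:weight} we prove that \eqref{eq:product} converges, in the norm resolvent sense, to the second derivative with the following boundary conditions:
\begin{center}
\begin{tabular}{ll}
  $M\geq N+1$: & Dirichlet,\\
  $M=N$, $N$ odd: & periodic,\\
  $M=N$, $N$ even: & antiperiodic,\\
  $M=N-1$: & Neumann.
\end{tabular}
\end{center}
Thus, as $N\to\infty$ through odd values, $\exp(t\DDD_N^2)$ solves the diffusion equation on a circle, although each approximation vanishes at $\pm1$.

\subsection{Boundary conditions}

Behind this list is a rule, valid for operators of any order with variable coefficients (Theorems~\ref{thm:main} and~\ref{thm:compact}). {\em A factor with one more row than columns imposes two zero boundary conditions on the function it differentiates, a square factor imposes one periodic or antiperiodic condition, and a factor with one row fewer imposes none.} The failure of $\DDD_N^2$ to impose Dirichlet conditions cannot be cured by another real basis that approximates $\HH_0^1(-1,1)$ (Theorem~\ref{thm:nogo}).

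The closest earlier work concerns the sine basis, and we claim no novelty for the phenomenon in that case. Gottlieb \& Orszag (1977) showed that a sine--Galerkin method for a first-order wave equation has incorrect limits, which differ for odd and even $N$. Alon, Moiseyev \& Peres (1995) found anomalies in the powers of the same matrix and of its truncations. For general bases, Fischer, Burgarth \& Lonigro (2024) proved that Galerkin truncations of a semibounded operator select a Friedrichs extension. This accounts for $M=\infty$, but applies neither to $\DDD_N$, which is not semibounded, nor to finite products. Ashhab {\em et al.}\ (2025) proved that odd and even truncations of higher-order squeezing operators select different self-adjoint extensions. Rectangular differentiation matrices are used in collocation by Driscoll \& Hale (2016), who append boundary conditions as extra rows. Here no row is appended: the conditions emerge in the limit.

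\subsection{A plan of this paper}

In Section~2 we prove the negative result for arbitrary bases and find the corresponding limit on the half-line. Section~3 derives the above rule from a single compactness property, which is established in Section~4 for all weights \eqref{eq:weight}. Section~5 is devoted to balls and simplexes, which behave very differently from each other. We close in Section~6 with remarks on accuracy and with open problems. None of our arguments requires the explicit entries of $\DDD$.

\section{What a square truncation cannot do}

We begin by collecting notation and a few elementary facts. The interval is either $(-1,1)$ or $(0,\infty)$, the norm and the inner product are those of complex $\Ltwo$, and $\weak$ denotes weak convergence. A real orthonormal system $\Phi=\{\varphi_n\}_{n\in\mathbb{Z}_+}$ is {\em admissible\/} if
\begin{enumerate}
\item each $\varphi_n$ is locally absolutely continuous and tends to zero at finite endpoints, and each $\varphi_m'\varphi_n$ is integrable;
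\item $\HH_0^1\cap\operatorname{span}\Phi$ is dense in $\HH_0^1$.
\end{enumerate}
Let $V_N=\operatorname{span}\{\varphi_0,\ldots,\varphi_{N-1}\}$ and let $P_N$ be the orthogonal projection on $V_N$. Note that $P_N\to I$ strongly. We identify $\DDD_{M\times N}$ with the map $V_N\to V_M$ defined by
\begin{displaymath}
  \langle\DDD_{M\times N}u,v\rangle=\int u'\bar v\D x,\qquad u\in V_N,\quad v\in V_M .
\end{displaymath}
Integration by parts gives $\DDD_{M\times N}^*=-\DDD_{N\times M}$. By the second condition, for every $f\in\HH^1_0$ there exist
\begin{equation}\label{eq:consistent}
  f_N\in V_N\cap\HH_0^1\quad\text{with}\quad f_N\to f,\qquad \DDD_{M\times N}f_N=P_Mf_N'\to f',\qquad M,N\to\infty .
\end{equation}

The W-functions of \eqref{eq:weight} are admissible. Indeed, let $\sigma=1-x^2$ and $f\in\mathrm{C}_c^\infty$. Then $f/(\sigma\sqrt w)$ is an $\HH^1$ limit of polynomials, and multiplication by the Lipschitz function $\sigma\sqrt w$ is bounded from $\HH^1$ to $\HH_0^1$. So are the W-functions of the Laguerre weight $x^\alpha\ee^{-x}$, $\alpha>0$. In that case let $h=f/(x\sqrt w)$ and choose a polynomial $p$ with $p(0)=0$ and $\int_0^\infty|h'-p'|^2\ee^{-x/2}\D x\leq\delta^2$. Then $|h-p|\leq\sqrt2\,\delta\ee^{x/4}$, so $x\sqrt w\,p$ is within $O(\delta)$ of $f$ in $\HH^1$.

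\begin{lemma}\label{lem:closed}
  Let $\Phi$ be admissible and $M,N\to\infty$. If $u_N\in V_N$, $u_N\weak U$ and $\DDD_{M\times N}u_N$ is bounded, then $U\in\HH^1$ and $\DDD_{M\times N}u_N\weak U'$.
\end{lemma}

\begin{proof}
  Let $G$ be a weak limit point of $\DDD_{M\times N}u_N$, let $f\in\HH_0^1$ and $L=\min\{M,N\}$. By \eqref{eq:consistent}, the identity $\langle\DDD_{M\times N}u_N,f_L\rangle=-\langle u_N,\DDD_{N\times L}f_L\rangle$ becomes in the limit $\langle G,f\rangle=-\langle U,f'\rangle$.
\end{proof}

The first two Dirichlet eigenfunctions in $(-1,1)$ are $e_1=\cos\frac{\pi x}{2}$ and $e_2=\sin\pi x$. The exact flow of the diffusion equation, or of the free Schr\"odinger equation, multiplies them by scalars which are in general different. No stable function of $\DDD_N$ can reproduce this.

\begin{theorem}\label{thm:nogo}
  Let $\Phi$ be admissible in $(-1,1)$ and let $T_N=F_N(\DDD_N)$, where the functions $F_N$ are arbitrary, subject to $\sup_N\|T_N\|<\infty$. Then for all $\chi_1,\chi_2\in\mathbb{C}$
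  \begin{equation}\label{eq:nogo}
    \liminf_{N\to\infty}\ \max_{j=1,2}\|T_NP_Ne_j-\chi_je_j\|\geq\frac{8}{9\pi}|\chi_1-\chi_2| .
  \end{equation}
\end{theorem}

\begin{proof}
  Let $f_N$ and $g_N$ approximate $e_1$ and $e_2$ as in \eqref{eq:consistent}. Since $T_N$ commutes with the skew-Hermitian $\DDD_N$,
  \begin{displaymath}
    (\chi_1-\chi_2)\langle\DDD_Nf_N,g_N\rangle=\langle(T_N-\chi_1)f_N,\DDD_Ng_N\rangle+\langle\DDD_Nf_N,(T_N-\chi_2)^*g_N\rangle .
  \end{displaymath}
  The matrix $T_N$ is normal, so $\|(T_N-\chi_2)^*g_N\|=\|(T_N-\chi_2)g_N\|$. Moreover $\langle e_1',e_2\rangle=-\frac43$, $\|e_1'\|=\frac\pi2$ and $\|e_2'\|=\pi$. Denoting the maximum in \eqref{eq:nogo} by $\delta_N$, we obtain $\frac43|\chi_1-\chi_2|\leq\frac{3\pi}2\delta_N+o(1)$.
\end{proof}

For the diffusion equation at time $t=\frac15$, for example, the lower bound exceeds $0.13$. Since $F_N$ may vary with $N$, neither a stable time-stepping scheme nor a filter that is a function of $\DDD_N$ will help.

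On the half-line all admissible bases share the same limit.

\begin{theorem}\label{thm:half}
  Let $\Phi$ be admissible in $(0,\infty)$ and let $F$ be bounded and continuous on $\ii\mathbb{R}$. Extend $h\in\Ltwo(0,\infty)$ by zero to $\mathbb{R}$. Then $F(\DDD_N)P_Nh$ converges weakly to the restriction to $(0,\infty)$ of $F(\mathrm{d}/\mathrm{d}x)h$, where $F(\mathrm{d}/\mathrm{d}x)$ is the Fourier multiplier $F(\ii\xi)$ in $\Ltwo(\mathbb{R})$.
\end{theorem}

\begin{proof}
  For $\operatorname{Re}z>0$ the function $f=(z+\mathrm{d}/\mathrm{d}x)^{-1}h=\int_0^x\ee^{-z(x-y)}h(y)\D y$ lies in $\HH_0^1(0,\infty)$. By \eqref{eq:consistent} we have $(z+\DDD_N)f_N\to h$. Since $\|(z+\DDD_N)^{-1}\|\leq1/\operatorname{Re}z$, it follows that $(z+\DDD_N)^{-1}P_Nh\to f$.

  Thus the Stieltjes transforms of the spectral measures of the pairs $(\DDD_N,P_Nh)$ converge to that of the spectral measure of $(\mathrm{d}/\mathrm{d}x,h)$. So do their total masses, hence the measures converge weakly. Therefore $\langle F(\DDD_N)P_Nh,h\rangle\to\langle F(\mathrm{d}/\mathrm{d}x)h,h\rangle$, and polarisation completes the proof.
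\end{proof}

In other words, in the weak limit the origin is perfectly transparent to $\exp(t\DDD_N^2)$ and $\exp(\ii t\DDD_N^2)$.

\section{Products of truncated differentiation matrices}

We return to $(-1,1)$ and call an admissible system {\em compact\/} if, whenever $N\to\infty$ along some sequence,
\begin{equation}\label{eq:compact}
  u_N\in V_N,\quad \sup_N\,(\|u_N\|+\|\DDD_Nu_N\|)<\infty\qquad\Rightarrow\qquad \{u_N\}\ \text{is precompact in }\Ltwo .
\end{equation}
This is an instance of the discrete compactness of Stummel (1970). We repeatedly use a standard criterion: {\em if $K$ is a compact operator and $K_Nf_N\to Kf$ whenever $f_N\weak f$ along a subsequence, then $\|K_N-K\|\to0$.} (Apply the hypothesis to unit vectors that nearly attain the norm of $K_N-K$.)

For $\varepsilon=\pm1$ we denote by $\partial_\varepsilon$ the derivative with the domain $\{U\in\HH^1:U(1)=\varepsilon U(-1)\}$.

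\begin{lemma}\label{lem:parity}
  Let $\Phi$ be compact and let $N\to\infty$ with $(-1)^{N+1}=\varepsilon$. Then
  \begin{displaymath}
    \|(1-\DDD_N)^{-1}P_N-(1-\partial_\varepsilon)^{-1}\|\to0 .
  \end{displaymath}
  Moreover, for all large even $N$ the matrix $\DDD_N$ is invertible and $\|\DDD_N^{-1}\|\leq1$.
\end{lemma}

\begin{proof}
  The operators $R_N=(1-\DDD_N)^{-1}P_N$ are contractions. It is enough to prove the lemma along a subsequence on which they converge weakly, to $R$ say.

  We have $\DDD_NR_N=R_N-P_N$ and $\DDD_NR_N^*=P_N-R_N^*$. By \eqref{eq:compact}, the weakly convergent sequence $R_N^*g$ therefore converges strongly for every $g$. If $f_N\weak f$, it follows that $R_Nf_N\weak Rf$ and, by \eqref{eq:compact} again, that $R_Nf_N\to Rf$. By Lemma~\ref{lem:closed}, $U=Rf$ satisfies $U-U'=f$. Hence $R$ is bounded from $\Ltwo$ to $\HH^1$, so it is compact, and $\|R_N-R\|\to0$.

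  Let $U=Rf$ and $W=Rg$. Passing to the limit in $\langle\DDD_NR_Nf,R_Ng\rangle+\langle R_Nf,\DDD_NR_Ng\rangle=0$, we find that
  \begin{equation}\label{eq:flux}
    U(1)\overline{W(1)}=U(-1)\overline{W(-1)} .
  \end{equation}
  Take $g=\ee^{-x}$. Then $W$ is real, and it does not vanish at both endpoints because $-[\ee^{-x}W]_{-1}^1=\int\ee^{-x}g\D x>0$. Letting $U=W$ in \eqref{eq:flux} gives $W(1)=\delta W(-1)\neq0$ with $\delta=\pm1$. Consequently $U(1)=\delta U(-1)$ for every $f$, that is, $R=(1-\partial_\delta)^{-1}$.

  It remains to determine $\delta$. The eigenvalues of $\partial_\delta$ are simple. They form the set $\ii\pi\mathbb{Z}$ if $\delta=1$ and $\ii\pi(\mathbb{Z}+\frac12)$ if $\delta=-1$. For imaginary $\lambda$ we have $|\lambda|<1$ if and only if $(1-\lambda)^{-1}$ lies in the disc $|z-1|<2^{-1/2}$, whose boundary avoids the spectrum of $R$. The Riesz projections of $R_N$ for this disc converge in norm. Hence, for large $N$, the number of eigenvalues of $\DDD_N$ with $|\lambda|<1$ is one if $\delta=1$ and zero if $\delta=-1$. The other eigenvalues of the real skew-symmetric matrix $\DDD_N$ come in pairs $\pm\lambda$, so this number has the parity of $N$. Thus $\delta=\varepsilon$, and the bound on $\DDD_N^{-1}$ follows as well.
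\end{proof}

Rectangular sections are understood by comparing two consecutive square ones.

\begin{lemma}\label{lem:steps}
  Let $\Phi$ be compact and let $N\to\infty$ through values of one parity. Suppose that $u_N\in V_N$ and $g_N=\DDD_{M\times N}u_N$ are bounded, where $M=M(N)$ is throughout in one of the three cases below. Then, along a subsequence, $u_N\to U\in\HH^1$ strongly in $\Ltwo$, $g_N\weak U'$, and
  \begin{enumerate}
  \item if $M\geq N+1$ then $U(-1)=U(1)=0$;
  \item if $M=N$ then $U(1)=(-1)^{N+1}U(-1)$;
  \item if $M=N-1$ then no boundary condition is asserted.
  \end{enumerate}
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:closed} we may assume that $u_N\weak U$ and $g_N\weak U'$. If $M=N$ then $u_N=R_N(u_N-g_N)$, and the claim follows from Lemma~\ref{lem:parity}.

  If $M\geq N+1$ then both $\DDD_Nu_N=P_Ng_N$ and $\DDD_{N+1}u_N=P_{N+1}g_N$ are bounded. By the case just proved, $U$ is at once periodic and antiperiodic, so it vanishes at $\pm1$.

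  Finally, let $M=N-1$. Denote by $N_{\mathrm e}$ and $N_{\mathrm o}$ the even and the odd member of $\{N-1,N\}$. For large $N$ and any $g\in V_{N-1}$, the function $y=\DDD_{N_{\mathrm e}}^{-1}g\in V_N$ satisfies $\DDD_{M\times N}y=g$. Therefore $\DDD_{M\times N}$ is onto and its kernel is one-dimensional. Being skew-symmetric of odd order, $\DDD_{N_{\mathrm o}}$ has a unit null vector $k_N$, and this vector spans that kernel. Hence
  \begin{displaymath}
    u_N=\DDD_{N_{\mathrm e}}^{-1}g_N+c_Nk_N
  \end{displaymath}
  with bounded scalars $c_N$. Both terms are precompact by \eqref{eq:compact}.
\end{proof}

We can now treat a general product. Fix $k\geq1$ and integers
\begin{displaymath}
  s_0,s_1,\ldots,s_k,\qquad s_0=s_k=0,\qquad |s_j-s_{j-1}|\leq1,
\end{displaymath}
and set $N_j=N+s_j$. Let $a_1,\ldots,a_k$ and $b_0,\ldots,b_{k-1}$ be bounded measurable functions, where the $a_j$ are real and $a_j\geq c>0$. For $u\in V_N$ we define
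\begin{equation}\label{eq:LN}
  u_0=u,\qquad u_j=P_{N_j}a_j\DDD_{N_j\times N_{j-1}}u_{j-1},\qquad \LL_Nu=u_k+P_N\sum_{j=0}^{k-1}b_ju_j .
\end{equation}
If $a_j\equiv1$ and $b_j\equiv0$ then $\LL_N$ is just the product $\DDD_{N_k\times N_{k-1}}\cdots\DDD_{N_1\times N_0}$. The corresponding differential operator is
\begin{displaymath}
  U_0=U,\qquad U_j=a_jU_{j-1}',\qquad \LL U=U_k+\sum_{j=0}^{k-1}b_jU_j .
\end{displaymath}
Its domain consists of all $U$ such that $U_0,\ldots,U_{k-1}\in\HH^1$ and, for $j=1,\ldots,k$,
\begin{equation}\label{eq:bc}
  \begin{cases}
    U_{j-1}(-1)=U_{j-1}(1)=0, & s_j=s_{j-1}+1,\\
    U_{j-1}(1)=(-1)^{N_j+1}U_{j-1}(-1), & s_j=s_{j-1},\\
    \text{no condition on }U_{j-1}, & s_j=s_{j-1}-1 .
  \end{cases}
\end{equation}
There are exactly $k$ scalar conditions, and they depend on $N$ only through its parity.

\begin{theorem}\label{thm:main}
  Let $\Phi$ be compact, let $N\to\infty$ through values of one parity, and suppose that $z\in\mathbb{C}$ is not an eigenvalue of $\LL$ with the boundary conditions \eqref{eq:bc}. Then $z-\LL$ is invertible, so is $z-\LL_N$ for large $N$, and
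  \begin{displaymath}
    \|(z-\LL_N)^{-1}P_N-(z-\LL)^{-1}\|\to0 .
  \end{displaymath}
\end{theorem}

\begin{proof}
  Consider a sequence $u^N\in V_N$ for which all the $u_j^N$ in \eqref{eq:LN} are bounded and $f_N=(z-\LL_N)u^N\weak f$. The functions $g_j^N=\DDD_{N_j\times N_{j-1}}u_{j-1}^N$ are bounded too, because
  \begin{displaymath}
    c\|g_j^N\|^2\leq\langle a_jg_j^N,g_j^N\rangle=\langle u_j^N,g_j^N\rangle .
  \end{displaymath}
  We apply Lemma~\ref{lem:steps} for $j=1,\ldots,k$. Along a subsequence, $u_{j-1}^N\to U_{j-1}$ strongly, $u_j^N\weak a_jU_{j-1}'$, and \eqref{eq:bc} holds. Hence $U=U_0$ is in the domain of $\LL$ and
  \begin{equation}\label{eq:limit}
    (z-\LL)U=f .
  \end{equation}

  We claim that there exists $C$ such that, for large $N$,
  \begin{equation}\label{eq:stable}
    \max_{0\leq j\leq k}\|u_j\|\leq C\|(z-\LL_N)u\|,\qquad u\in V_N .
  \end{equation}
  Otherwise there is a sequence as above with $\max_j\|u_j^N\|=1$ and $f_N\to0$. Since $z$ is not an eigenvalue, \eqref{eq:limit} forces $U=0$, so $u_j^N\to0$ strongly for $j<k$. But then $u_k^N=zu_0^N-f_N-P_N\sum_{j<k}b_ju_j^N\to0$ as well, a contradiction.

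  The matrix $z-\LL_N$ is square, so \eqref{eq:stable} makes it invertible. Given any $f_N\weak f$, the first part of the proof applies to $u^N=(z-\LL_N)^{-1}P_Nf_N$. It shows that \eqref{eq:limit} has a solution, necessarily unique, and that $u^N\to U$ strongly. Taking $f_N\equiv f$, we deduce from \eqref{eq:stable} that $(z-\LL)^{-1}$ is bounded from $\Ltwo$ to $\HH^1$, hence compact. Convergence in norm follows.
\end{proof}

Here are a few examples, with $a_j\equiv1$ and $\varepsilon=(-1)^{N+1}$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
  \hline
  Operator & $(s_0,\ldots,s_k)$ & Boundary conditions in the limit\\ \hline
  $U''$ & $(0,1,0)$ & $U(\pm1)=0$\\
  $U''$ & $(0,0,0)$ & $U(1)=\varepsilon U(-1)$,\quad $U'(1)=\varepsilon U'(-1)$\\
  $U''$ & $(0,-1,0)$ & $U'(\pm1)=0$\\
  $U'''$ & $(0,1,1,0)$ & $U(\pm1)=0$,\quad $U'(1)=-\varepsilon U'(-1)$\\
  $U^{(4)}$ & $(0,1,2,1,0)$ & $U(\pm1)=U'(\pm1)=0$\\
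  $U^{(4)}$ & $(0,1,0,1,0)$ & $U(\pm1)=U''(\pm1)=0$\\ \hline
\end{tabular}
\end{center}

In each example $\LL_N$ and $\LL$ are self-adjoint (after multiplication by $\ii$ when $k=3$). The same is true of $(aU')'+bU$, with real $b$, in the first three cases. The theorem then applies to every nonreal $z$, and the usual consequences follow (Reed \& Simon 1980, Theorems~VIII.20 and VIII.23). Eigenvalues converge with their multiplicities. Moreover, $F(\LL_N)P_N\to F(\LL)$ strongly for every bounded continuous $F$, and in norm if $F$ vanishes at infinity. In particular, the discretised diffusion and Schr\"odinger flows converge to the flows with the boundary conditions \eqref{eq:bc}.

Downward steps larger than one must in general be excluded. For $M\leq N-2$ the matrix \eqref{eq:product} has a kernel of dimension at least two, unlike the Neumann Laplacian. On the other hand, any $M>N$ will do.

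\begin{theorem}\label{thm:over}
  Let $\Phi$ be compact and $M=M(N)\geq N+1$. Then $(1-\DDD_{N\times M}\DDD_{M\times N})^{-1}P_N$ converges in norm to $(1-\Delta_{\mathrm D})^{-1}$, where $\Delta_{\mathrm D}$ is the Dirichlet Laplacian.
\end{theorem}

\begin{proof}
  Let $h_N\weak h$ and $u_N=(1-\DDD_{N\times M}\DDD_{M\times N})^{-1}P_Nh_N$. Then
  \begin{displaymath}
    \langle u_N,v\rangle+\langle\DDD_{M\times N}u_N,\DDD_{M\times N}v\rangle=\langle h_N,v\rangle,\qquad v\in V_N .
  \end{displaymath}
  The choice $v=u_N$ shows that Lemma~\ref{lem:steps} applies, so every subsequence has a strong limit point $U\in\HH_0^1$. The choice $v=f_N$ from \eqref{eq:consistent} gives $\langle U,f\rangle+\langle U',f'\rangle=\langle h,f\rangle$ for all $f\in\HH_0^1$. Thus $u_N\to(1-\Delta_{\mathrm D})^{-1}h$, and the criterion for convergence in norm applies.
\end{proof}

Compactness is necessary for Theorem~\ref{thm:main}. Suppose that $K_N=(1-\DDD_N^2)^{-1}P_N$ converges in norm, for each parity, to some compact operator. Then so does $K_N^{1/2}$. Since every $u\in V_N$ equals $K_N^{1/2}f$ with $\|f\|^2=\|u\|^2+\|\DDD_Nu\|^2$, this implies \eqref{eq:compact}.

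\section{Compactness of W-functions}

Throughout this section $w$ is a weight \eqref{eq:weight}, and $C$ denotes constants that depend only on $w$. We write $w_0=(1-x)^\alpha(1+x)^\beta$, so that
\begin{displaymath}
  \frac{w'}{w}=\frac\tau\sigma+\psi',\qquad\text{where}\qquad \sigma=1-x^2,\quad \tau=\beta-\alpha-(\alpha+\beta)x .
\end{displaymath}
The difficulty in \eqref{eq:compact} is that $\DDD_Nu$ is only a projection of $u'$, and the discarded part may be large. We show that it is at most of size $N^{1/2}$ in a weighted norm, and that integrating it gains a factor of $N^{-1}$.

\begin{lemma}\label{lem:residual}
  For every $u\in V_N$ it is true that $\|\sqrt\sigma\,(u'-\DDD_Nu)\|\leq CN^{1/2}(\|u\|+\|\DDD_Nu\|)$.
\end{lemma}

\begin{proof}
  We may assume that $u=\sqrt w\,p$ is real, where $\deg p\leq N-1$, and that $\|u\|+\|\DDD_Nu\|=1$. Set
  \begin{displaymath}
    g=\DDD_Nu-\tfrac12P_N(\psi'u)\in V_N,\qquad r=u'-\tfrac12\psi'u-g .
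  \end{displaymath}
  Then $\|g\|\leq C$ and $\int rv\D x=0$ for all $v\in V_N$. Moreover,
  \begin{displaymath}
    \sigma r=\sqrt w\,(\sigma p'+\tfrac12\tau p)-\sigma g .
  \end{displaymath}
  In particular, $r$ is a polynomial multiple of $\sqrt w/\sigma$. As $w/\sigma$ is integrable, all the integrals below exist.

  Let $\nu=N-1+\frac12(\alpha+\beta)$. The coefficient of $x^N$ in $\sigma p'+\frac12\tau p+\nu xp$ vanishes, therefore
  \begin{displaymath}
    \sigma r=-\nu xu-\sigma g+v\qquad\text{for some }v\in V_N .
  \end{displaymath}
  We multiply by $r$ and integrate:
  \begin{displaymath}
    \|\sqrt\sigma\,r\|^2=-\nu\int_{-1}^1xur\D x-\int_{-1}^1\sigma gr\D x .
  \end{displaymath}
  Because $u(\pm1)=0$, we have $\int xuu'\D x=-\frac12\|u\|^2$, and so $|\int xur\D x|\leq C$. Hence $\|\sqrt\sigma\,r\|^2\leq CN+C\|\sqrt\sigma\,r\|$, which gives $\|\sqrt\sigma\,r\|\leq CN^{1/2}$. The lemma follows, since $u'-\DDD_Nu=r+\frac12(I-P_N)(\psi'u)$.
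\end{proof}

The next lemma is a form of the classical Jackson estimate for Jacobi expansions.

\begin{lemma}\label{lem:jackson}
  For every $G\in\mathrm{C}_c^\infty(-1,1)$ there exists $v\in V_N$ with $\|(G-v)/\sqrt\sigma\|\leq CN^{-1}\|G'\|$.
\end{lemma}

\begin{proof}
  Let $q_n$ be the orthonormal Jacobi polynomials for the weight $w_0/\sigma$. They obey $-(w_0q_n')'=\lambda_n(w_0/\sigma)q_n$ with $\lambda_n=n(n+\alpha+\beta-1)$ (Szeg\H{o} 1975, Chapter~4). Hence the $q_n'/\sqrt{\lambda_n}$, $n\geq1$, are orthonormal for the weight $w_0$.

  Expand the compactly supported Lipschitz function $f=G/\sqrt w$ as $\sum\hat f_nq_n$. Integration by parts gives $\int w_0f'q_n'\D x=\lambda_n\hat f_n$, so $\sum\lambda_n|\hat f_n|^2\leq\int w_0|f'|^2\D x$ by the Bessel inequality. Let $v=\sqrt w\sum_{n<N}\hat f_nq_n$. Since $w$ and $w_0$ are comparable,
  \begin{displaymath}
    \Bigl\|\frac{G-v}{\sqrt\sigma}\Bigr\|^2\leq C\sum_{n\geq N}|\hat f_n|^2\leq\frac C{N^2}\int_{-1}^1w|f'|^2\D x=\frac C{N^2}\Bigl\|G'-\frac{w'}{2w}G\Bigr\|^2 .
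  \end{displaymath}
  Finally, $|w'/w|\leq C/\sigma$, and $\|G/\sigma\|\leq C\|G'\|$ by the Hardy inequality.
\end{proof}

\begin{theorem}\label{thm:compact}
  The W-functions of every weight \eqref{eq:weight} form a compact system. Consequently, Theorems~\ref{thm:main} and~\ref{thm:over} hold for all these weights.
\end{theorem}

\begin{proof}
  Given $u\in V_N$, let $U$ be the primitive of $\DDD_Nu$ with the same mean as $u$. The function $u'-\DDD_Nu$ integrates to zero against $V_N$. Hence, with $G$ and $v$ as in Lemma~\ref{lem:jackson},
  \begin{displaymath}
    \left|\int_{-1}^1(u-U)G'\D x\right|=\left|\int_{-1}^1(u'-\DDD_Nu)(G-v)\D x\right|\leq CN^{-1/2}(\|u\|+\|\DDD_Nu\|)\|G'\| ,
  \end{displaymath}
  where we have used Lemma~\ref{lem:residual}. The derivatives $G'$ are dense among $\Ltwo$ functions of zero mean, therefore
  \begin{displaymath}
    \|u-U\|\leq CN^{-1/2}(\|u\|+\|\DDD_Nu\|).
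  \end{displaymath}
  A sequence as in \eqref{eq:compact} is thus within $o(1)$ of a sequence bounded in $\HH^1$, and the latter is precompact in $\Ltwo$.
\end{proof}

\section{Balls and simplexes}

In a cube with a tensor-product basis the exponentials factorise, and square truncations of odd order in every variable turn the cube into a torus. There is no such reduction in a ball or a simplex, where it is natural to truncate by total degree.

Let $d\geq2$. We consider the two settings
\begin{align}
  \label{eq:ball} \Omega&=\{x\in\mathbb{R}^d:|x|<1\}, & w&=(1-|x|^2)^\alpha, & &\alpha>0,\\
  \label{eq:simplex} \Omega&=\{x\in(0,1)^d:\textstyle\sum x_i<1\}, & w&=x_1^{\gamma_1}\cdots x_d^{\gamma_d}(1-\textstyle\sum x_i)^\alpha, & &\alpha,\gamma_1,\ldots,\gamma_d>1 .
\end{align}
In this section subscripts denote degrees. Thus $V_n=\{\sqrt w\,p:\deg p\leq n\}$, the orthogonal projection on $V_n$ is $P_n$, and $\DDD^{[j]}_{m\times n}:V_n\to V_m$ is defined by the form $\int_\Omega\partial_ju\,\bar v\D x$. The discrete Laplacian is
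\begin{displaymath}
  \Delta_{n,m}=\sum_{j=1}^d\DDD^{[j]}_{n\times m}\DDD^{[j]}_{m\times n},\qquad m=m(n)\to\infty .
\end{displaymath}
The approximation property \eqref{eq:consistent} and Lemma~\ref{lem:closed} hold with the same proofs, with $\sigma$ replaced by the polynomial that defines the boundary.

Given a closed space $\HH_0^1(\Omega)\subseteq X\subseteq\HH^1(\Omega)$, let $-\Delta_X$ be the self-adjoint operator of the form $\int|\nabla U|^2\D x$ on $X$. We write $\Delta_{n,m}\to\Delta_X$ if $(1-\Delta_{n,m})^{-1}P_n\to(1-\Delta_X)^{-1}$ strongly. This implies strong convergence of the diffusion and Schr\"odinger flows. The following criterion is that of Mosco (1994).

\begin{lemma}\label{lem:mosco}
  Suppose that
  \begin{enumerate}
  \item[(a)] for every $W\in X$ there are $v_n\in V_n$ with $v_n\to W$ and $\DDD^{[j]}_{m\times n}v_n\to\partial_jW$ for all $j$;
  \item[(b)] if, along a subsequence, $u_n\in V_n$, $u_n\weak U$ and all $\DDD^{[j]}_{m\times n}u_n$ are bounded, then $U\in X$.
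  \end{enumerate}
  Then $\Delta_{n,m}\to\Delta_X$.
\end{lemma}

\begin{proof}
  The function $u_n=(1-\Delta_{n,m})^{-1}P_nf$ satisfies $\|u_n\|^2+\sum_j\|\DDD^{[j]}_{m\times n}u_n\|^2=\langle f,u_n\rangle$. By (b), any weak limit point $U$ lies in $X$. Testing the equation with the $v_n$ of (a) and using Lemma~\ref{lem:closed}, we find that $U=(1-\Delta_X)^{-1}f$. Then $\langle f,u_n\rangle\to\|U\|^2+\|\nabla U\|^2$, so the norms converge and the convergence is strong.
\end{proof}

Both geometries call for the same univariate construction. For $b>-1$ and $0<t<1$ we set
\begin{displaymath}
  J_k(t)=\PP_k^{(\alpha,b)}(2t-1),\qquad E_k(t)=(1-t)^{\alpha/2}J_k(t),\qquad h_k(t)=\frac\alpha2\int_t^1\frac{E_k(y)}{1-y}\D y ,
\end{displaymath}
where $\PP_k^{(\alpha,b)}$ is the Jacobi polynomial in its standard normalisation. Expanding $J_k$ in powers of $1-t$, we see that $h_k$, like $E_k$, is $(1-t)^{\alpha/2}$ times a polynomial of degree $k$. The Rodrigues formula
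\begin{displaymath}
  t^b(1-t)^\alpha J_k(t)=\frac{(-1)^k}{k!}\frac{\mathrm{d}^k}{\mathrm{d}t^k}\bigl[t^{k+b}(1-t)^{k+\alpha}\bigr]
\end{displaymath}
and $k$ integrations by parts give, for $\rho>-1$,
\begin{align}
  \label{eq:int1} \int_0^1t^b(1-t)^\rho J_k(t)\D t&=\frac{(\alpha-\rho)_k}{k!}\,\mathrm{B}(k+b+1,\rho+1),\\
  \label{eq:int2} \int_0^1t^\rho(1-t)^\alpha J_k(t)\D t&=(-1)^k\frac{(b-\rho)_k}{k!}\,\mathrm{B}(k+\alpha+1,\rho+1).
\end{align}
Here $(\cdot)_k$ is the Pochhammer symbol and $\mathrm B$ the Beta function. We write $\|\cdot\|_c$ for the norm of $\Ltwo((0,1),t^c\mathrm{d}t)$.

\begin{lemma}\label{lem:radial}
  As $k\to\infty$, $\|E_k\|_b\to0$, and $\|h_k-1\|_c\to0$ for every $c>-1$ such that $c\geq b-2$.
\end{lemma}

\begin{proof}
  The formula for the norm of a Jacobi polynomial gives
  \begin{displaymath}
    \|E_k\|_b^2=\frac{\Gamma(k+\alpha+1)\Gamma(k+b+1)}{(2k+\alpha+b+1)\,k!\,\Gamma(k+\alpha+b+1)}=O(k^{-1}),
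  \end{displaymath}
  while \eqref{eq:int1} with $\rho=\frac\alpha2-1$ gives
  \begin{displaymath}
    I_k:=\frac\alpha2\int_0^1\frac{t^bE_k(t)}{1-t}\D t=\frac{\Gamma(k+\frac\alpha2+1)\Gamma(k+b+1)}{k!\,\Gamma(k+b+\frac\alpha2+1)}\to1 .
  \end{displaymath}
  Let $\|\eta\|_c=1$, $G(t)=\int_0^t\eta(y)y^c\D y$ and $G_1(t)=G(t)-G(1)t^b$. Exchanging the order of integration,
  \begin{displaymath}
    \left|\int_0^1(h_k-I_k)\eta\,t^c\D t\right|=\frac\alpha2\left|\int_0^1\frac{E_kG_1}{1-t}\D t\right|\leq\frac\alpha2\|E_k\|_b\,\Bigl\|\frac{G_1}{1-t}\Bigr\|_{-b}.
  \end{displaymath}
  The last norm is bounded independently of $\eta$. Indeed, $G(1)$ is bounded, and near $t=0$ we use $t^{-b}\leq t^{-c-2}$ and the Hardy inequality $\|G\|_{-c-2}\leq\frac2{c+1}\|\eta\|_c$. Near $t=1$ we use the ordinary Hardy inequality and $G_1(1)=0$. Hence $\|h_k-I_k\|_c=O(k^{-1/2})$.
\end{proof}

We commence with the ball. For $\varepsilon=\pm1$ let
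\begin{displaymath}
  \HH^1_\varepsilon=\{U\in\HH^1(\Omega):U(-x)=\varepsilon U(x)\ \text{for }|x|=1\}.
\end{displaymath}
When $\varepsilon=1$ these are functions on the real projective space, obtained by gluing antipodal points of the boundary.

\begin{theorem}\label{thm:ball}
  In the ball \eqref{eq:ball} it is true that $\Delta_{n,m}\to\Delta_X$, where
  \begin{displaymath}
    X=\begin{cases}
      \HH_0^1, & m\geq n+1,\\
      \HH^1_\varepsilon, & m=n\ \text{and}\ (-1)^n=\varepsilon,\\
      \HH^1, & m\leq n-1\ \text{and}\ m\to\infty .
    \end{cases}
  \end{displaymath}
\end{theorem}

\begin{proof}
  We first prove (a) for $m=n$. The functions $W$ for which it holds form a closed subspace of $\HH^1$ that contains $\HH_0^1$. Every $W\in\HH^1_\varepsilon$ is the sum of an element of $\HH_0^1$ and a series, convergent in $\HH^1$, of homogeneous harmonic polynomials whose degrees have the parity of $n$. It is thus enough to consider one such polynomial $Y$, of degree $\ell$.

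  Let $n=\ell+2k$, $b=\ell+\frac d2-1$, $t=|x|^2$ and
  \begin{displaymath}
    v_n=Y(x)\,[E_k(t)+h_k(t)]\in V_n .
  \end{displaymath}
  The polynomial $q=YJ_k(t)$ is orthogonal, with respect to $w$, to all polynomials of degree less than $n$ (Dunkl \& Xu 2014, Section~5.2). If $\deg p\leq n$ then $\int wq\,\partial_jp\D x=0$, and integration by parts gives
  \begin{align*}
    \int_\Omega\partial_j(YE_k)\sqrt w\,p\D x&=\int_\Omega(w\,\partial_jq+\tfrac12q\,\partial_jw)p\D x=-\frac12\int_\Omega qp\,\partial_jw\D x\\
    &=\int_\Omega\frac{\alpha x_jYE_k}{1-t}\sqrt w\,p\D x .
  \end{align*}
  On the other hand, $\partial_j(Yh_k)=h_k\partial_jY-\alpha x_jYE_k/(1-t)$. The singular terms cancel, leaving
  \begin{displaymath}
    \DDD^{[j]}_{n\times n}v_n=P_n(h_k\,\partial_jY).
  \end{displaymath}
  We pass to polar coordinates and use Lemma~\ref{lem:radial} with $c=b$ and, if $\ell\geq1$, with $c=b-1$. It follows that $v_n\to Y$ and $\DDD^{[j]}_{n\times n}v_n\to\partial_jY$, as required.

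  For $m\geq n+1$, (a) is \eqref{eq:consistent}. For $m\leq n-1$ we split $W$ into its even and odd parts and approximate one in $V_n$ and the other in $V_{n-1}$, according to parity. Applying $P_m$ to their discrete derivatives gives (a).

  Next, let $u_n$ and $U$ be as in (b). We may assume that $n$ has fixed parity. Lemma~\ref{lem:closed} shows that $U\in\HH^1$, which settles the case $m\leq n-1$. Otherwise let $n'\in\{n,n+1\}$ with $n'\leq m$, let $\delta=(-1)^{n'}$, and approximate $W\in\HH^1_\delta$ by $v_{n'}$ as above. Then
  \begin{displaymath}
    0=\langle\DDD^{[j]}_{m\times n}u_n,v_{n'}\rangle+\langle u_n,\DDD^{[j]}_{n'\times n'}v_{n'}\rangle\to\langle\partial_jU,W\rangle+\langle U,\partial_jW\rangle=\int_{|x|=1}x_jU\bar W\D S .
  \end{displaymath}
  Thus every $x_jU$ has parity $-\delta$ on the sphere, which means that $U\in\HH^1_\delta$. For $m=n$ this is (b). For $m\geq n+1$ it holds with both signs $\delta$, so $U\in\HH_0^1$.
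\end{proof}

After the interval, the cube and the ball, one might expect square truncations always to fail. The simplex is an exception.

\begin{theorem}\label{thm:simplex}
  In the simplex \eqref{eq:simplex}, with $d\geq2$, the matrices $\Delta_{n,m}$ converge to the Dirichlet Laplacian whenever $m\geq n$, and in particular for $m=n$.
\end{theorem}

\begin{proof}
  Condition (a) is \eqref{eq:consistent}, and it is enough to prove (b) for $m=n$ and real $u_n=\sqrt w\,p$. By Lemma~\ref{lem:closed}, $U\in\HH^1$. Affine maps that permute the vertices preserve the hypotheses, up to a permutation of the exponents. Hence we need only show that $U$ vanishes on the face $F=\{\sum x_i=1\}$. The idea is to express this trace through the Taylor coefficients of $p$ at the opposite vertex.

  Write $x=t\omega$ with $t=\sum x_i$ and $\omega\in F$, and normalise the measure on $F$ so that $\mathrm{d}x=t^{d-1}\mathrm{d}t\,\mathrm{d}\omega$. Using multi-index notation, we set
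  \begin{gather*}
    \mu=x^{\gamma/2},\qquad \kappa=|\gamma|+d-1,\qquad A_j=\partial_j+\frac{\gamma_j}{2x_j},\\
    [f,g]=\int_F\omega^\gamma fg\D\omega,\qquad \Lambda(Q)=\int_FU\mu Q\D\omega .
  \end{gather*}
  Every polynomial $Q$ of degree at most $\ell$ on $F$ extends uniquely to a homogeneous polynomial of degree $\ell$, again denoted by $Q$. Let $k=n-\ell$, $b=2\ell+\kappa$ and $v_n=\mu Q\,[E_k(t)+h_k(t)]\in V_n$. We have
  \begin{displaymath}
    \partial_ju_n=\sqrt w\left(A_jp-\frac{\alpha p}{2(1-t)}\right),\qquad h_k'=-\frac{\alpha E_k}{2(1-t)} .
  \end{displaymath}
  In $\int v_n\partial_ju_n\D x$ we integrate by parts the term that contains $h_k$. The contributions with $1/(1-t)$ cancel, and
  \begin{equation}\label{eq:green}
    \langle\DDD^{[j]}_{n\times n}u_n,v_n\rangle+\langle u_n,h_k\,\partial_j(\mu Q)\rangle=\int_\Omega w\,(A_jp)\,Q\,J_k(t)\D x .
  \end{equation}
  Since all $\gamma_i>1$, the function $\mu Q$ lies in $\HH^1$, and it vanishes on all faces except $F$. By Lemma~\ref{lem:radial}, with $c=b$ and $c=b-2$, the left-hand side of \eqref{eq:green} tends to $\langle\partial_jU,\mu Q\rangle+\langle U,\partial_j(\mu Q)\rangle=\Lambda(Q)$.

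  On the right we split $p=\sum_{r=0}^np_r$ into homogeneous parts. By \eqref{eq:int2}, with $\rho=\ell+r+\kappa-1$, the contribution of $p_r$ is
  \begin{displaymath}
    (-1)^k\frac{(\ell-r+1)_k}{k!}\,\mathrm{B}(k+\alpha+1,\ell+r+\kappa)\,[A_jp_r,Q],
  \end{displaymath}
  and it vanishes for $\ell<r\leq n$. Let $q_r=(-1)^nn^{-\kappa-2r}p_r$, a homogeneous polynomial of degree $r$ that depends on $n$. The Stirling formula yields, for all $j$, $\ell$ and $\deg Q\leq\ell$,
  \begin{equation}\label{eq:taylor}
    \sum_{r=0}^\ell\bigl(c_{\ell,r}+o(1)\bigr)[A_jq_r,Q]\to\Lambda(Q),\qquad c_{\ell,r}=(-1)^\ell\frac{\Gamma(\ell+r+\kappa)}{(\ell-r)!} .
  \end{equation}
  We will prove that $q_r\to0$ for every $r$. It then follows from \eqref{eq:taylor} that $\Lambda$ annihilates all polynomials, so that $U=0$ on $F$. We shall use the Euler identity
  \begin{equation}\label{eq:euler}
    \sum_{j=1}^dx_jA_jq_r=(r+\tfrac12|\gamma|)\,q_r .
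  \end{equation}

  We start with $q_0$ and $q_1=\sum\theta_ix_i$. With $Z=[1,1]$, the Dirichlet integral gives
  \begin{displaymath}
    [A_j1,1]=\tfrac12\kappa Z,\qquad [A_jq_1,1]=\tfrac12Z\Bigl(\theta_j+\sum_{i=1}^d(\gamma_i+1)\theta_i\Bigr).
  \end{displaymath}
  We use \eqref{eq:taylor} in three ways: with $\ell=0$ and $Q=1$; with $\ell=1$ and $Q=1$; and with $\ell=1$ and $Q=\omega_j$, summed over $j$. The limit is $\Lambda(1)$ each time. Subtracting the first relation from the others, we obtain $S_n(q_0,q_1)\to0$, where the linear maps $S_n$ converge to a map $S$. In terms of $\xi=\frac12Z\Gamma(\kappa+1)q_0$ and $\zeta_j=\frac12Z\Gamma(\kappa+2)\theta_j$, the first $d$ equations of $S(q_0,q_1)=0$ are
  \begin{displaymath}
    (\kappa+1)\xi+\zeta_j+\sum_{i=1}^d(\gamma_i+1)\zeta_i=0,\qquad j=1,\ldots,d .
  \end{displaymath}
  They force all the $\zeta_j$ to share a common value $\zeta$. By \eqref{eq:euler}, the system then reduces to
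  \begin{displaymath}
    (\kappa+1)\xi+(\kappa+2)\zeta=0,\qquad(|\gamma|+1)\xi+(|\gamma|+2)\zeta=0 .
  \end{displaymath}
  Its determinant is $\kappa-|\gamma|=d-1\neq0$. Hence $S$ is injective, and $q_0,q_1\to0$.

  Now let $\ell\geq2$ and suppose that $q_r\to0$ for $r<\ell$. By \eqref{eq:taylor}, $\Lambda(Q)=0$ whenever $\deg Q\leq\ell-1$. For any such $Q$ we apply \eqref{eq:taylor} at level $\ell$, first to $Q$ and then to $\omega_jQ$, summing in the latter case over $j$. In view of \eqref{eq:euler},
  \begin{equation}\label{eq:induct}
    [A_jq_\ell,Q]\to0,\qquad[q_\ell,Q]\to0,\qquad j=1,\ldots,d,\quad \deg Q\leq\ell-1 .
  \end{equation}
  Suppose that a homogeneous polynomial $q$ of degree $\ell$ annihilates all these functionals. The derivative $\partial=\partial_i-\partial_j$ is tangent to $F$, and integration by parts on $F$ gives
  \begin{displaymath}
    0=[(A_i-A_j)q,Q]=\tfrac12[\partial q,Q]-\tfrac12[q,\partial Q]=\tfrac12[\partial q,Q].
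  \end{displaymath}
  Taking $Q=\partial q$, we see that $q$ is constant on $F$, and $[q,1]=0$ implies that $q=0$. The functionals in \eqref{eq:induct} therefore separate the points of a fixed finite-dimensional space. Hence $q_\ell\to0$, and the induction is complete.
\end{proof}

Note that the determinant $d-1$ vanishes for an interval, where the conclusion is indeed false.

\section{Reflections on truncation and boundary conditions}

How far should the inner sum in \eqref{eq:product} be taken? For convergence to the Dirichlet problem in $(-1,1)$, with a weight \eqref{eq:weight}, the answer is one term beyond $N$. This amounts to a correction of rank one to $\DDD_N^2$.

Spectral accuracy is more demanding. Take $w=(1-x^2)^2$, so that $V_M$ consists of the polynomials of degree at most $M+1$ that vanish at $\pm1$. Let $K$ be the polynomial of degree $M+1$ such that $\langle q,K\rangle=q(1)$ for $\deg q\leq M+1$. Then $K\perp V_M$ and $\|K\|^2=\frac12(M+2)^2$. Hence, for $u\in V_N$ and $M\geq N$,
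\begin{displaymath}
  \|\DDD_{M\times N}u\|^2\leq\|u'\|^2-\frac{2|u'(1)|^2}{(M+2)^2}.
\end{displaymath}
Since $e_1/(1-x^2)$ is entire, we can choose $u$ within $O(\ee^{-N})$ of $e_1$ in $\mathrm{C}^1$. The least eigenvalue of $-\DDD_{N\times M}\DDD_{M\times N}$ is therefore at most
\begin{displaymath}
  \frac{\pi^2}4-\frac{\pi^2}{2(M+2)^2}+O(\ee^{-N}),
\end{displaymath}
whereas the exact value is $\pi^2/4$. If $M$ grows polynomially with $N$, the convergence is at best algebraic.

This gives semi-separability a role beyond fast algebra. For a Jacobi weight with $\alpha,\beta>1$ the Galerkin matrix is $\DDD_N^2-B^*B$, where $Bu=(I-P_N)u'$ is an off-diagonal block of $\DDD$ and has rank at most two (Iserles 2025). The entire infinite tail can thus be restored by a correction of rank two. Our results show that this correction carries the boundary conditions, as well as the accuracy.

Two questions remain open. The first is to characterise the weights that are compact in the sense of \eqref{eq:compact}. Our proof uses the simple poles of $w'/w$, and says nothing about weights that vanish to infinite order. The second concerns geometry. Square truncation closes a ball into a projective space and leaves a simplex intact. What does it do to a general polytope, or to a convex domain with a smooth algebraic boundary?

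\section*{References}
\begingroup
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}
\hspace*{-1.5em}Alon, O.~E., Moiseyev, N. \& Peres, A. (1995), `Infinite matrices may violate the associative law', {\em J. Phys. A\/} {\bf 28}, arXiv:quant-ph/9412007.

Ashhab, S., Fischer, F., Lonigro, D., Braak, D. \& Burgarth, D. (2025), `Finite-dimensional approximations of generalized squeezing', arXiv:2508.09041.

Driscoll, T.~A. \& Hale, N. (2016), `Rectangular spectral collocation', {\em IMA J. Numer. Anal.} {\bf 36}, 108--132.

Dunkl, C.~F. \& Xu, Y. (2014), {\em Orthogonal Polynomials of Several Variables}, 2nd edn, Cambridge University Press.

Fischer, F., Burgarth, D. \& Lonigro, D. (2024), `Quantum particle in the wrong box (or: the perils of finite-dimensional approximations)', arXiv:2412.15889.

Gao, J. \& Iserles, A. (2023), `A framework for stable spectral methods in $d$-dimensional unit balls', arXiv:2312.13183.

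Gao, J. \& Iserles, A. (2025), `Spectral methods on a triangle and W-systems', {\em IMA J. Numer. Anal.}

Gottlieb, D. \& Orszag, S.~A. (1977), {\em Numerical Analysis of Spectral Methods: Theory and Applications}, SIAM.

Iserles, A. (2023), `Orthogonal systems for time-dependent spectral methods', arXiv:2302.04217.

Iserles, A. (2025), `On semi-separability and differentiation matrices', arXiv:2512.07365.

Mosco, U. (1994), `Composite media and asymptotic Dirichlet forms', {\em J. Funct. Anal.} {\bf 123}, 368--421.

Reed, M. \& Simon, B. (1980), {\em Methods of Modern Mathematical Physics I: Functional Analysis}, revised edn, Academic Press.

Stummel, F. (1970), `Diskrete Konvergenz linearer Operatoren I', {\em Math. Ann.} {\bf 190}, 45--92.

Szeg\H{o}, G. (1975), {\em Orthogonal Polynomials}, 4th edn, American Mathematical Society.
\par
\endgroup

\end{document}
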